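\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sP}{\mathsf{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Hierarchical solutions of the mean-field Potts glass:
From one-step to continuous replica-symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Parisi solution of the balanced mean-field Potts glass, in
which $\kappa$ colors are equally populated. For every $\kappa\ge3$ we
prove that at sufficiently low temperatures the order parameter has a
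continuous part, so that no scheme with finitely many hierarchies is
exact. For sufficiently large $\kappa$ we determine the whole phase
diagram. It consists of a paramagnet, a phase with one-step
replica-symmetry breaking, and a phase with a continuous band of overlaps.
For these $\kappa$ the instability of the one-step solution thus leads
directly to the continuous limit. It occurs at a single temperature $T_G$,
whose ratio to the glass temperature is $\kappa^{-(3-2\sqrt2)+o(1)}$ as
$\kappa\to\infty$.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

The replica-symmetry-breaking (RSB) construction of Parisi \cite{Parisi}
offers a sequence of trial states for a mean-field spin glass, labeled by
the number $K$ of hierarchies. It does not tell us where the sequence
stops. When the state with $K$ hierarchies loses stability on cooling, its
successor may have one more hierarchy, or it may have a continuum of them.
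Both possibilities occur. Aronow and Lopatto constructed Ising mixtures
with transitions from $K$ to $K+1$ hierarchies for every $K$, driven by a
coupling constant \cite{AL}. Zhou proved that the one-step (1RSB) phase of
the pure Ising $p$-spin model is followed by a continuous one \cite{Zhou},
as predicted by Gardner \cite{Gardner}.

For the Sherrington-Kirkpatrick (SK) model, Jani\v{s} and Kl\'\i\v{c}
solved the equations with arbitrary $K$ asymptotically near the critical
temperature and found every finite $K$ unstable \cite{JK}. Continuous RSB
in the whole spin-glass phase of that model has since been proved by
Lopatto \cite{Lopatto,LopattoField}. Reference~\cite{JK} closes with a
question about the Potts glass \cite{ES}, where the 1RSB solution is
expected to be stable in a range of temperatures. Does its instability
lead at once to the continuous limit?

Gross, Kanter, and Sompolinsky predicted that it does \cite{GKS}. The free
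energy of the Potts glass is now known rigorously. Panchenko proved a
Parisi formula with a matrix order parameter \cite{Panchenko}. Bates and
Sohn reduced it to a formula with a scalar order parameter when the colors
are equally populated \cite{BS}, and Chen obtained a similar reduction for
a model with a self-overlap correction \cite{ChenPotts}. Some such
provision is needed, since the unconstrained model with many colors breaks
color symmetry \cite{Mourrat}. We know of no proof that the minimizer has
a continuous part for any number of colors $\kappa\ge3$. An expansion
about the critical temperature does not reach the instability. The proofs
for Ising spins rest on monotonicity in a one-dimensional local field,
whereas the Potts field has $\kappa-1$ independent components.

In this paper we answer the question for the balanced model with
sufficiently many colors. We show that it has exactly three phases,
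paramagnetic, 1RSB and continuous, and we locate the second transition.
For every $\kappa\ge3$ we prove continuous RSB at sufficiently low
temperatures. For small $\kappa$ we do not decide whether other phases
intervene at intermediate temperatures.

The main step is a reduction to two colors. At large overlaps the
quantities that govern stability are dominated by sites where just two
colors compete. We prove that they are proportional to their Ising
counterparts, with a small relative error, without knowing the order
parameter in advance. We can then use a quantitative form of Lopatto's
inequality for the SK model. The second step is a sharp threshold for the
choice of a color, which for large $\kappa$ forces all nonzero overlaps
into the region where the reduction applies.

\section{RSB solution of the Potts glass}
\label{sec:model}

The Hamiltonian is
$H_N(\sigma)=N^{-1/2}\sum_{i,j}g_{ij}\mathbf 1\{\sigma_i=\sigma_j\}$, with
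$\sigma\in\{1,\dots,\kappa\}^N$ and independent standard Gaussians
$g_{ij}$. In the balanced model the partition sum
$Z_N=\sum e^{\beta H_N}$ is restricted to configurations in which the
fraction of each color is asymptotically $1/\kappa$. The order parameter
is a probability measure $\mu$ on overlaps $q\in[0,1]$, where $q$ stands
for the overlap matrix $q\delta_{ab}/\kappa+(1-q)/\kappa^2$. A measure
with $K+1$ atoms describes $K$ hierarchies. Put
\[
\tau=2\beta^2/\kappa,\qquad \theta=1-1/\kappa,\qquad
\alpha(t)=\mu([0,t/\tau]).
\]
We identify $q$ with the time $t=\tau q$ and write $d\alpha$ for $\mu$ in
this variable, including a possible atom at zero. Let $u(t,x)$,
$x\in\mathbb R^\kappa$, solve
\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12\left(\Delta u+\alpha|\nabla u|^2\right)=0,\qquad
u(\tau,x)=\ln\sum_ae^{x_a}.
\end{equation}
In these variables the theorem of Bates and Sohn \cite{BS} reads
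\begin{equation}\label{eq:functional}
\lim_{N\to\infty}\frac1N\E\ln Z_N=\min_\mu\mathcal P(\mu),\qquad
\mathcal P(\mu)=u(0,0)-\frac12\int_0^\tau\alpha(t)
\left(\frac1\kappa+\frac{\theta t}\tau\right)dt .
\end{equation}
The term $1/\kappa$ compensates for the redundant direction $(1,\dots,1)$,
which we keep for convenience. Everything below concerns this variational
problem.

The spatial derivatives of $u$ of positive order are bounded and depend
continuously on $t$, $x$ and $\alpha\in L^1$ \cite{ChenPDE}. We continue
$\alpha$ by $1$ for $t>\tau$, where $u=\ln\sum_ae^{x_a}-(t-\tau)/2$. Let
$\PP$ and $\E$ refer to the local field
\[
dX_t=\alpha(t)\nabla u(t,X_t)\,dt+dW_t,\qquad X_0=0,
\]
where $W$ is a Brownian motion. Functions under an expectation are
evaluated at $(t,X_t)$, and $|\cdot|$ is the Euclidean norm of a vector or
a tensor.

The magnetization $M=\nabla u$ is a martingale along $X$. It is therefore
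a probability vector, and $\E M_a=1/\kappa$. By It\^o's formula the
susceptibility $\chi=\nabla^2u$ has drift $-\alpha\chi^2$, while
$\Pi=\operatorname{diag}M-MM^{\mathsf T}$ has drift $-\chi^2$. These two
matrices agree at $t=\tau$. Since $\alpha$ is nondecreasing,
\begin{equation}\label{eq:hessian}
0\le\alpha(t)\Pi\le\chi\le\Pi .
\end{equation}
We introduce the moments
\begin{gather*}
\Gamma=\E|M|^2-1/\kappa,\qquad R=\theta-\Gamma=\E(1-|M|^2),\qquad
S=\E|\chi|^2,\qquad A=\E|\nabla^3u|^2,\qquad B=\E\tr\chi^3,\\
J=\E\Big[|\nabla^4u|^2-12\alpha\sum_{ijkl}\chi_{ij}u_{ikl}u_{jkl}
+6\alpha^2\tr\chi^4\Big].
\end{gather*}
For $t>0$ the field has a positive density and $M(t,\cdot)$ is bounded and
not constant, so $S,A,B>0$. It\^o's formula gives, almost everywhere,
\begin{equation}\label{eq:moments}
\Gamma'=S,\qquad S'=A-2\alpha B,\qquad A'-2\alpha B'=J .
\end{equation}
In particular $S''=J$ wherever $\alpha$ is constant.

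The stationarity conditions are obtained as for Ising spins
\cite{AC,JT}. The number $u(0,0)$ is the maximum of
$\E[u(\tau,W_\tau+\int\alpha\xi\,dt)-\frac12\int\alpha|\xi|^2dt]$ over
adapted controls $\xi$, and it is attained at $\xi=M$. Hence $\mathcal P$
is convex. Equality at the midpoint of $\alpha_0$ and $\alpha_1$ would
force $\int(\alpha_1-\alpha_0)(M-\E M)\,dt=0$ almost surely, which is
impossible for $\alpha_0\ne\alpha_1$ because $S>0$. The minimizer
$\mu_\beta$ is thus unique and weakly continuous in $\beta$. The first
variation of $\mathcal P$ is
$\frac12\int\delta\alpha\,(\Gamma-\theta t/\tau)\,dt$. A measure is
therefore the minimizer exactly when it is supported on the global minima
of
\[
G(t)=\int_0^t\left[\theta s/\tau-\Gamma(s)\right]ds,\qquad 0\le t\le\tau .
\]
The point $\tau$ is not a minimum, since $G'(\tau)=R(\tau)>0$. At a
minimum $t>0$ we have
\begin{equation}\label{eq:stationarity}
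R(t)=\theta(1-t/\tau),\qquad S(t)\le\theta/\tau .
\end{equation}
The inequality is the replicon stability condition. If the lowest support
point were positive, $\Gamma$ would be strictly convex below it, and
Eq.~\eqref{eq:stationarity} would contradict $\Gamma(0)=0$. Thus
$0\in\supp\mu_\beta$, and the minimizer is characterized by
\begin{equation}\label{eq:optimal}
G\ge0\ \text{ on }[0,\tau],\qquad G=0\ \text{ on }\supp\mu .
\end{equation}

We can now state the results.

\begin{theorem}\label{thm:low}
For every $\kappa\ge3$ there are $q_0<1$ and $\beta_0<\infty$ such that
for all $\beta\ge\beta_0$
\[
\supp\mu_\beta\cap[q_0,1]=[q_0,q_2],\qquad q_0<q_2<1 .
\]
On $(q_0,q_2)$ the measure has a density that is smooth and strictly
positive up to the endpoints. The point $q_2$ is an atom, and $q_2\to1$ as
$\beta\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:large}
There is $\kappa_0$ such that for every $\kappa\ge\kappa_0$ there exist
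$0<\beta_c<\beta_G<\infty$ with the following properties.
\begin{enumerate}
\item[(i)] For $\beta\le\beta_c$, $\mu_\beta=\delta_0$.
\item[(ii)] For $\beta_c<\beta\le\beta_G$,
$\mu_\beta=m\delta_0+(1-m)\delta_{q_1}$ with $m,q_1\in(0,1)$.
\item[(iii)] For every $\beta>\beta_G$,
$\supp\mu_\beta=\{0\}\cup[q_1,q_2]$ with $0<q_1<q_2<1$. The measure
consists of atoms at $0$, $q_1$, $q_2$ and a smooth, strictly positive
density on $[q_1,q_2]$.
\end{enumerate}
At $\beta_G$ the replicon condition at $q_1$ holds with equality, and
$q_2-q_1\to0$ as $\beta\downarrow\beta_G$. As $\kappa\to\infty$,
$\beta_c^2$ is of order $\kappa\ln\kappa$ and
\[
\beta_G/\beta_c=\kappa^{3-2\sqrt2+o(1)} .
\]
\end{theorem}

From now on $\mu=\mu_\beta$ unless stated otherwise, so that
$\alpha(t)>0$ for $t>0$. Positive constants $c,C$, and those implicit in
$O(\cdot)$ and $\asymp$, do not depend on $\kappa$ or $\beta$, except in
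Sec.~\ref{sec:low}.

\section{Reduction to two competing colors}
\label{sec:reduction}

\subsection{Removing colors}

For a nonempty set $I$ of colors, let $u^I$ solve Eq.~\eqref{eq:pde} with
the same $\alpha$ and with the terminal sum restricted to $a\in I$. Let
$\PP^I$ be the law of the corresponding field in $\mathbb R^\kappa$. Put
$M^I=\nabla u^I$ and $w^I=u-u^I\ge0$. By Girsanov's theorem and an
integration by parts in time, the density of $\PP^I$ on $[0,t]$ with
respect to Wiener measure is
$\exp[\alpha(t)u^I(t,X_t)-\int_{[0,t]}u^Id\alpha]$. Hence
\begin{equation}\label{eq:girsanov}
\frac{d\PP}{d\PP^I}\bigg|_{[0,t]}
=\exp\Big[\alpha(t)w^I(t,X_t)-\int_{[0,t]}w^I(s,X_s)\,d\alpha(s)\Big].
\end{equation}
At time $\tau$ we have $M_ae^{w^I}=M_a^I$ for $a\in I$. The same change of
measure, started from $(t,x)$, therefore gives
\begin{equation}\label{eq:survival}
M_a(t,x)\,e^{\alpha(t)w^I(t,x)}
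=\E^I_{t,x}\Big[M^I_a(\tau,X_\tau)\,e^{-\int_{(t,\tau]}w^Id\alpha}\Big],
\qquad a\in I .
\end{equation}
It follows that
\begin{equation}\label{eq:removal}
M_a\le M_a^I\quad(a\in I),\qquad \sum_{a\in I}M_a\le e^{-\alpha w^I}.
\end{equation}
In particular $w^I$ is nonincreasing in $x_a$ for $a\in I$ and
nondecreasing in the other coordinates.

We also need a cruder comparison. The drift of $X$ has norm at most
$\alpha$. For a path functional $0\le f\le1$ on a time interval,
H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
\E f\le(\E^Wf)^{0.99}\exp\Big(C\!\int\alpha^2dt\Big),
\end{equation}
where $\E^W$ refers to Brownian motion with the same starting point. The
inequality also holds with $\E$ and $\E^W$ interchanged.

\subsection{The two-color model}

We mark objects belonging to $I=\{1,2\}$ by a superscript $0$ and put
\[
w=u-u^0,\qquad y=\frac{x_1-x_2}2,\qquad \bar x=\frac{x_1+x_2}2,\qquad
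h=\sum_{a\ge3}M_a .
\]
Up to a function of time $u^0=\bar x+U(t,y)$, where
$U_t+\frac14(U_{yy}+\alpha U_y^2)=0$ and $U(\tau,y)=\ln\cosh y$. This is
the Parisi equation for Ising spins. Under $\PP^0$ the processes
$Y,\bar X,X_3,\dots,X_\kappa$ are independent. Here $Y$ is the zero-field
Ising local field, $\bar X$ is a Brownian motion of variance $t/2$ with
drift $\alpha/2$, and the remaining ones are standard Brownian motions.

Write the density of $Y_t$ as $p=e^{\alpha U-V}$. With primes denoting
derivatives in $y$, set
\[
v=U',\qquad z=-\frac{v''}{2v'},\qquad Q=z'-\alpha v',\qquad
H=z^2+\alpha v'-2Q .
\]
We use the following result of Lopatto (Ref.~\cite{Lopatto},
Propositions 3.1 and 4.1). It holds for an arbitrary probability measure
$\mu$, not only for the SK minimizer. If $t>0$ and $\alpha(t)>0$, then
$z,Q,H$ are bounded and, for $y\ge0$,
\begin{equation}\label{eq:shape}
Q\ge0,\qquad H'\ge0,\qquad V''\ge2/t,\qquad V'''\le0 .
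\end{equation}

The natural length at time $t$ is $\ell=1/v'(t,0)$. We also put
$p_0=p(t,0)$. By Eq.~\eqref{eq:hessian}, $\alpha\le1/\ell\le1$ and
$v\ge\tanh(\alpha y)$ for $y\ge0$. By Eq.~\eqref{eq:shape}, $v'$ is
log-concave, hence so is $1-v$, and $1-v\le e^{-y/\ell}$. Together with
Eq.~\eqref{eq:removal} and the convexity of the even function $V$, this
gives for any colors $a\neq b$
\begin{equation}\label{eq:tails}
M_a\le\min\big\{e^{-(x_b-x_a)/2\ell},\,e^{-\alpha(x_b-x_a)}\big\},\qquad
p(t,y)\le p_0e^{\alpha|y|}.
\end{equation}

On $y>0$ we have $v_t+\frac14v''\le0$, and $v(t,0)=0$. Comparison with the
heat flow of $\tanh(\alpha(t+s)y)$ yields
$1/\ell\ge c\min\{\alpha(t+s),s^{-1/2}\}$ for every $s>0$. Choosing
$s=1+\tau-t$, and then $s=r^2$ with $r$ a small fixed multiple of $\ell$,
we obtain
\begin{equation}\label{eq:scale}
\ell\le C\sqrt{1+\tau-t},\qquad
\alpha(t+r^2)\le1/r\quad\text{for some } r\asymp\ell .
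\end{equation}

The next two lemmas are proved in the Appendices.

\begin{lemma}\label{lem:smooth}
If $\alpha(t+r^2)\le1/r$, then at time $t$, for all $k\ge1$ and
$\kappa\ge2$,
\[
r^k|\nabla^kM|\le C_k,\qquad r^k|\nabla^kM_a|\le C_kM_a^{9/10},\qquad
r^k|\nabla^k(M-M^0)|\le C_kh^{9/10}.
\]
\end{lemma}

\begin{lemma}\label{lem:ising}
There is an absolute constant $\eta_0>0$ with the following property. If
$t\ge\ell^2$, then $S^0\asymp p_0/\ell$, and
\[
|A^0-2\alpha B^0|\le\eta_0S^0/\ell^2\quad\Longrightarrow\quad
J^0\ge\eta_0S^0/\ell^4 .
\]
\end{lemma}

\subsection{Averages at large overlaps}

For a small absolute constant $\delta>0$ we define the window
\begin{equation}\label{eq:window}
\cW=\{t\le\tau:\ 1+\tau-t\le\delta\tau/\ln^4\kappa\},
\end{equation}
and we put $\nu=\ell/\sqrt\tau$ and $\varepsilon=\nu\ln^2(\kappa/\nu)$. In
$\cW$ we have $t\ge\tau/2\ge\ell^2$. By Eq.~\eqref{eq:scale},
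$\varepsilon$ tends to zero with $\delta$, uniformly in $\kappa$.

\begin{lemma}\label{lem:wall}
Let $\delta$ be small enough, $t\in\cW$ and $S(t)\ge1/(2\tau)$. There is a
number $\Xi>0$ such that
\[
\E g(X_t)=\Xi\left[\E^0g_0(Y_t)+O(\varepsilon p_0\ell)\right]
\]
for all functions $g(x)$, $g_0(y)$ that satisfy, at time $t$,
\begin{equation}\label{eq:admissible}
|g|\le(M_1M_2)^{9/10},\qquad |g_0|\le(M_1^0M_2^0)^{9/10},\qquad
|g-g_0|\le h^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=\max_{a\ge3}x_a-\bar x$ and $\rho=2\ell\ln(\kappa/\nu^{40})$.
By Eq.~\eqref{eq:tails}, $h\le\nu^{40}$ when $\zeta\le-\rho$. Put
$\omega=\exp(-\int_{[0,t]}w\,d\alpha)\le1$, so that
$\E g=\E^0[\omega e^{\alpha w}g]$ by Eq.~\eqref{eq:girsanov}. For $d\ge0$
define
\begin{equation}\label{eq:Theta}
\Theta(y,d)=\E^0\big[\omega\,\mathbf 1\{\zeta(X_t)\le d-\rho\}\,\big|\,Y_t=y\big],
\qquad \Xi=\Theta(0,0).
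\end{equation}
We show that $\Theta$ is nearly constant on the scales that matter.

Conditioned on $Y_t$ and run backward in time, $Y$ is a diffusion with
drift $-V'(s,\cdot)/2$. Since $V''\ge2/s$, two such paths that end at $y$
and at $0$ and are driven by the same noise differ by at most $|y|s/t$ at
time $s$. Recall that $w$ is nonincreasing in $x_1$ and $x_2$. Replace the
path ending at $y$ by the one ending at $0$, and add $(|y|+d)s/t$ to
$\bar X_s$. This cannot decrease $\omega$, and it maps the event in
Eq.~\eqref{eq:Theta} into the event with $d=0$.

For a functional $0\le f\le1$, the Cameron-Martin formula and H\"older's
inequality bound the mean of $f$ after a shift of $\bar X_s$ by
$\lambda s/t$ by $(\E^0f)^{1-1/n}e^{(n-1)\lambda^2/t}$, for every real
$n\ge1$. Optimizing in $n$, we see that the shift lowers
$\sqrt{-\ln\E^0f}$ by at most $|\lambda|/\sqrt t$. Only one coordinate is
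shifted, so the cost does not depend on $\kappa$. With
$n_0=\sqrt{-\ln\Xi}$ we obtain
\begin{equation}\label{eq:shift}
\sqrt{-\ln\Theta(y,d)}\ge n_0-\frac{|y|+d}{\sqrt t},\qquad
\sqrt{-\ln\Theta(y,0)}\le n_0+\frac{|y|}{\sqrt t}.
\end{equation}
The second inequality follows by exchanging the two paths.

Equations~\eqref{eq:removal}, \eqref{eq:admissible} and \eqref{eq:tails},
with the exponent split as $\frac45=\frac12+\frac15+\frac1{10}$, give
\begin{equation}\label{eq:envelope}
e^{\alpha w}|g|\le\frac{(M_1M_2)^{9/10}}{M_1+M_2}\le\min(M_1,M_2)^{4/5}
\le\exp\Big(-\alpha|y|-\frac{|y|}{5\ell}-\frac{\zeta_+}{20\ell}\Big).
\end{equation}
The same bound without the last term holds for $g_0$. The factor
$e^{-\zeta_+/20\ell}$ is the average of $\mathbf 1\{\zeta\le s\}$ over an
exponential variable $s$ of mean $20\ell$.

We now bound $n_0$. Because $\sum_a\nabla M_a=0$, we have
$S=-\kappa(\kappa-1)\E\,\nabla M_1\cdot\nabla M_2$.
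Equation~\eqref{eq:shift} implies
$\Theta(y,d)\le C\exp[-n_0+(|y|+d)/\sqrt t]$. Lemma~\ref{lem:smooth} and
Eq.~\eqref{eq:envelope} then yield
$1/(2\tau)\le S\le C\kappa^2\ell^{-2}e^{-n_0}$. Thus
$n_0\le C\ln(\kappa/\nu)$ and $n_0\rho/\sqrt t\le C\varepsilon$. Returning
to Eq.~\eqref{eq:shift}, and using that $\Theta$ increases with $d$, we
find
\begin{equation}\label{eq:flat}
|\Theta(y,d)/\Xi-1|\le C\varepsilon\,e^{(|y|+s)/40\ell}
\qquad\text{for }s\ge0,\quad 0\le d\le\rho+s .
\end{equation}

The region $\zeta>-\rho$, where a third color may compete, contributes to
$\E g$ at most
\[
p_0\int dy\,e^{-|y|/5\ell}\int_0^\infty\frac{ds}{20\ell}\,e^{-s/20\ell}
\left[\Theta(y,\rho+s)-\Theta(y,0)\right]\le C\varepsilon\,\Xi p_0\ell .
\]
In the region $\zeta\le-\rho$ we have $1\le e^{\alpha w}\le1/(1-h)$.
Using $\alpha\le1/\ell$ we get there
\[
e^{\alpha|y|}\,|e^{\alpha w}g-g_0|
\le C\min\{\nu^{20}e^{|y|/\ell},e^{-|y|/5\ell}\}\le C\nu e^{-|y|/10\ell}.
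\]
Within the stated error, this region therefore contributes
$\int g_0(y)\Theta(y,0)p(t,y)\,dy$. Equation~\eqref{eq:flat} allows us to
replace $\Theta(y,0)$ by $\Xi$.
\end{proof}

Each integrand in $S$, $A$, $B$ and $J$ has the form
$\sum_a\mathcal B(M_a,M_a)$, where $\mathcal B$ is bilinear in derivatives
of positive order and its coefficients are polynomials in $\chi$ and
$\alpha$. For instance,
\[
\tr\chi^k=\sum_a\nabla M_a\cdot\chi^{k-2}\nabla M_a,\qquad
\sum_{ijkl}\chi_{ij}u_{ikl}u_{jkl}=\sum_a\tr(\nabla^2M_a\,\chi\,\nabla^2M_a).
\]
Since $\sum_aM_a=1$, the mean of such an integrand equals
$-\kappa(\kappa-1)\E\mathcal B(M_1,M_2)$. By Lemma~\ref{lem:smooth} and
Eq.~\eqref{eq:scale}, $\mathcal B(M_1,M_2)$ and its two-color counterpart
satisfy Eq.~\eqref{eq:admissible} after multiplication by a constant and
the appropriate power of $\ell$. With $\Xi'=\binom\kappa2\Xi$,
Lemma~\ref{lem:wall} gives
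\begin{equation}\label{eq:reduction}
\begin{aligned}
S&=\Xi'\left[S^0+O(\varepsilon p_0\ell^{-1})\right],\\
A-2\alpha B&=\Xi'\left[A^0-2\alpha B^0+O(\varepsilon p_0\ell^{-3})\right],\\
J&=\Xi'\left[J^0+O(\varepsilon p_0\ell^{-5})\right].
\end{aligned}
\end{equation}
We now fix $\delta$ so small that these errors are negligible in
Lemma~\ref{lem:ising}. There is then an absolute constant $\eta>0$ such
that for $t\in\cW$
\begin{equation}\label{eq:crossing}
S\ge\frac1{2\tau},\quad |A-2\alpha B|\le\frac{\eta S}{\ell^2}
\quad\Longrightarrow\quad J\ge\frac{\eta S}{\ell^4}.
\end{equation}
This implication is used in the same way as its Ising analog in
Refs.~\cite{Lopatto,LopattoField}.

\begin{proposition}\label{prop:band}
For every $\kappa\ge3$ and $\beta$, there is a support point strictly
between any two zeros of $G$ in $\cW$. In particular $\supp\mu\cap\cW$ is
empty, a point, or an interval $[t_1,t_2]$ with $t_1<t_2$. In the last
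case $\mu$ has on $(t_1,t_2)$ a density that is smooth and strictly
positive up to the endpoints, and $t_2$ is an atom. So is $t_1$ if a gap
of the support ends there.
\end{proposition}

\begin{proof}
Suppose that $\alpha$ is constant between two zeros. By
Eq.~\eqref{eq:stationarity}, $S$ has mean $\theta/\tau$ on this interval
and is at most $\theta/\tau$ at its ends. It therefore has an interior
maximum with $S\ge\theta/\tau$, $S'=0$ and $J=S''\le0$. This contradicts
Eq.~\eqref{eq:crossing}.

On an interval of the support $S=\theta/\tau$, so $\alpha=A/(2B)$ on
$[t_1,t_2)$. The time derivative of any polynomial moment of the
derivatives of $u$ is an affine function of $\alpha$ whose coefficients
are again such moments. By induction $A/(2B)$ is smooth on $[t_1,t_2]$.
Equations~\eqref{eq:moments} and \eqref{eq:crossing} give
$2B\alpha'=J\ge\eta\theta/(\tau\ell^4)$.

Finally, let $\alpha$ be continuous at an endpoint and constant on its
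outer side. Then $G=G'=G''=G'''=0$ at that endpoint, and the outer fourth
derivative is $-J<0$. This contradicts $G\ge0$.
\end{proof}

\section{Continuous solution at low temperatures}
\label{sec:low}

Here $\kappa\ge3$ is fixed. We must show that the window contains more
than one support point. The reason is that a long plateau of $\alpha$
ending close to overlap one violates replicon stability. A related
instability underlies the proof of infinite RSB for Ising spins at zero
temperature \cite{ACZ}.

\begin{lemma}\label{lem:plateau}
For each $\delta_1\in(0,1)$ there is $\delta_2\in(0,\delta_1)$ such that,
for all large $\tau$, the support meets the interval
$((1-\delta_1)\tau,(1-\delta_2)\tau)$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\kappa$ and $\delta_1$. Let $s$ be
the largest support point not exceeding $(1-\delta_1)\tau$, and let
$m=\alpha(s)$. Equation~\eqref{eq:hessian} gives
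$|\nabla M_a|\ge\alpha M_a(1-M_a)$. By It\^o's formula,
$\E\sqrt{M_a(1-M_a)}$ then decays at a rate of at least $\alpha^2/8$.
Hence $R(t)\le\kappa e^{-m^2(t-s)/8}$ for $t\ge s$. On the other hand,
$G(\tau)\ge G(s)$ means that
$\int_s^\tau R\,dt\ge\theta\delta_1^2\tau/2$. Therefore
$m\le C/\sqrt\tau$.

For large $\tau$ we thus have $m<1$. If the assertion fails for a small
$\delta_2$, the next support point $t$ after $s$ satisfies
$t\ge(1-\delta_2)\tau$. At this point $\ell\le C\sqrt{1+\delta_2\tau}$.
The drift of $X$ before time $t$ is at most $C/\sqrt\tau$. By the Gaussian
lower bound for diffusions with bounded drift \cite{Aronson}, the density
of $X_t$ is at least $c\tau^{-\kappa/2}$ on the set
\[
0\le\bar x\le\sqrt\tau,\qquad |y|\le2\ell,\qquad
-2\sqrt\tau\le x_a\le-\sqrt\tau\quad(a\ge3).
\]
If $\ell/\sqrt\tau$ is small, Eq.~\eqref{eq:tails} shows that $M_1$ rises
from below $1/4$ to above $3/4$ as $y$ crosses this set. Thus
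$\int|\nabla M_1|^2dy\ge c/\ell$ on each such segment, and
$S(t)\ge c/(\ell\sqrt\tau)$. For small $\delta_2$ and large $\tau$ this
exceeds $\theta/\tau$, contrary to Eq.~\eqref{eq:stationarity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Lemma~\ref{lem:plateau} holds for every $\delta_1$, so the largest overlap
$q_2$ tends to one. Now take $\delta_1=\delta/(2\ln^4\kappa)$ and
$q_0=1-\delta_2$. For large $\tau$ the window contains a support point
below $\tau q_0$, as well as the point $\tau q_2>\tau q_0$.
Proposition~\ref{prop:band} completes the proof.
\end{proof}

\section{Location of the overlaps for many colors}
\label{sec:location}

From now on $\kappa$ is large and $L=\ln\kappa$. The symbol $o(1)$ refers
to $\kappa\to\infty$ and is uniform in $\beta$. We first show that a site
cannot choose its color early if $\alpha$ is small.

\begin{lemma}\label{lem:noise}
There is $c_1>0$ such that $\int_0^s\alpha^2dt\le2c_1L$ implies
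$\E|M|^2\le\kappa^{-1/10}$ at all times $t\le2s/3$.
\end{lemma}

\begin{proof}
Let $f=M_a(s,\cdot)\in[0,1]$ and let $\sP$ be the heat semigroup. Gaussian
hypercontractivity \cite{BGL} gives
\[
\E^W\big[(\sP_{s-t}f)(W_t)^2\big]\le\big(\E^Wf(W_s)^{5/3}\big)^{6/5}
\le\big(\E^Wf(W_s)\big)^{6/5}.
\]
Apply Eq.~\eqref{eq:holder} three times: to compare $\E^Wf$ with
$\E f=1/\kappa$, to compare $M_a(t,\cdot)$ with $\sP_{s-t}f$, and to
compare the two laws at time $t$. With Jensen's inequality we obtain
$\E M_a^2\le\kappa^{-1.2\cdot0.99^3+Cc_1}$. The exponent is below $-1.1$
for small $c_1$. It remains to sum over $a$.
\end{proof}

When $\alpha$ is not small, the choice is made abruptly.

\begin{lemma}\label{lem:threshold}
There is an absolutely continuous function $d$ on $[0,\tau]$, with
$d'\ge\alpha/2$ and $\alpha(0)d(0)\ge-L$, such that for
$0\le\lambda\le\alpha(t)$
\[
\E|M|^2\le e^{\lambda d(t)+\lambda^2t},\qquad
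R(t)\le e^{-\lambda d(t)+\lambda^2t}.
\]
\end{lemma}

\begin{proof}
Condition on the final color being $1$, that is, put
$d\PP_1=\kappa M_1(\tau,X_\tau)\,d\PP$. By Eq.~\eqref{eq:girsanov},
\[
d\PP_1=\kappa\exp\Big(-\int_{[0,\tau]} w^{\{1\}}d\alpha\Big)\,d\PP^{\{1\}} .
\]
Here $u^{\{1\}}=x_1+\frac12\int_t^\tau\alpha$, the measure $\PP^{\{1\}}$
describes Brownian motion with drift $\alpha e_1$, and $w^{\{1\}}$ is
convex. By Pr\'ekopa's theorem, the law of $X_t$ under $\PP_1$ is a
Gaussian of variance $t$ multiplied by a log-concave factor. Hence
\cite{BGL}, for every $1$-Lipschitz $f$ and every real $\lambda$,
\begin{equation}\label{eq:concentration}
\E_1e^{\lambda(f(X_t)-\E_1f(X_t))}\le e^{\lambda^2t/2}.
\end{equation}

Let $I=\{2,\dots,\kappa\}$, $D=u^{\{1\}}-u^I$ and $d(t)=\E_1D(t,X_t)$.
Equation~\eqref{eq:removal} gives $M_1\le e^{\lambda D}$ and
$1-M_1\le e^{-\lambda D}$ for $0\le\lambda\le\alpha(t)$. We have
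$\E|M|^2=\E_1M_1$ and $|\nabla D|\le\sqrt2$, so the two bounds follow from
Eq.~\eqref{eq:concentration}.

Under $\PP_1$ the drift of $X$ is
$\alpha M+\nabla\ln M_1=\alpha e_1+\nabla\ln\pi$, where
$\pi=M_1\exp(\alpha w^{\{1\}})$. By Eq.~\eqref{eq:survival} and the
monotonicity of $w^{\{1\}}$, the function $\pi$ is nondecreasing in $x_1$
and nonincreasing in the other coordinates. Thus $u^{\{1\}}$ has drift at
least $\alpha/2$. The drift of $u^I$ is
$-\frac\alpha2|M^I|^2+M^I\cdot\nabla\ln\pi\le0$. This proves
$d'\ge\alpha/2$. Finally, $1/\kappa=M_1(0,0)\le e^{\alpha(0)d(0)}$.
\end{proof}

\begin{proposition}\label{prop:location}
There is $c_2>0$ such that the following holds for large $\kappa$. If
$\tau\le c_1L$, then $\mu=\delta_0$. If $\tau>c_1L$, then $G''>0$ on
$[0,\tau/8]$ and $m=\mu(\{0\})$ satisfies $c_1L\le m^2\tau\le5L$. If in
addition $G$ has a positive zero, then $R\le\kappa^{-c_2}$ on
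$[7\tau/8,\tau]$, and every positive zero $t$ satisfies
$\tau-t\le2\kappa^{-c_2}\tau$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:smooth} and Jensen's inequality give
\begin{equation}\label{eq:Ssmall}
S\le Cr^{-2}\,\E\sum_aM_a^{9/5}\le Cr^{-2}\big(\E|M|^2\big)^{4/5}
\qquad\text{if }\alpha(t+r^2)\le1/r .
\end{equation}
For $\tau\le c_1L$ take $r=1$ and use Lemma~\ref{lem:noise} with
$s=3\tau/2$. Then $G''=\theta/\tau-S>0$ on $[0,\tau]$, and $\mu=\delta_0$.

Let $\tau>c_1L$. Put $m_0=\sqrt{c_1L/\tau}$ and
$t_0=\inf\{t:\alpha(t)\ge m_0\}$, which is a support point. By
Lemma~\ref{lem:noise}, $\Gamma\le\kappa^{-1/10}$ up to time $2t_0/3$.
Moreover $\Gamma\le\Gamma(t_0)=\theta t_0/\tau$ up to time $t_0$. Therefore
\[
0=G(t_0)\ge\frac{\theta t_0^2}{6\tau}-\kappa^{-1/10}t_0,
\]
and $t_0=o(\tau)$.

Choose $t_*\in[t_0,\tau]$ so that $d\le0$ on $[t_0,t_*)$ and $d\ge0$ on
$(t_*,\tau]$. For $0<s<1$ apply Lemma~\ref{lem:threshold} with
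$\lambda=s\alpha(t)/4$ and with $\lambda=sm_0/4$, respectively. We obtain
\begin{equation}\label{eq:sharp}
\begin{aligned}
\E|M|^2&\le e^{-s^2\alpha(t)^2\tau/16}&&\text{for }t_0\le t\le t_*-s\tau,\\
R&\le\kappa^{-c_1s^2/16}&&\text{for }t_*+s\tau\le t\le\tau .
\end{aligned}
\end{equation}
Consequently, uniformly in $t$,
\begin{equation}\label{eq:Gprofile}
\frac{G(t)}\tau=\frac{t^2}{2\tau^2}-\frac{(t-t_*)_+}\tau+o(1).
\end{equation}
The condition $G(\tau)\ge0$ gives $t_*/\tau\ge1/2-o(1)$. It follows that
$G>0$ on $[\tau/8,7\tau/8]$.

For $t\le\tau/8$ use Eq.~\eqref{eq:Ssmall} with $r=1/\alpha(\tau/4)$. This
choice is allowed because $\tau/r^2\ge c_1L\ge8$. Since $\E|M|^2$
increases with time, Eq.~\eqref{eq:sharp} at time $\tau/4$ yields
$\tau S\le C(\tau/r^2)e^{-c\tau/r^2}=o(1)$. Thus $G''>0$ on $[0,\tau/8]$.
In particular $t_0=0$ and $m\ge m_0$. Next, $d(t)\ge-L/m+mt/2$ gives
$t_*\le2L/m^2$, whence $m^2\tau\le5L$.

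Finally, a zero of $G$ in $[7\tau/8,\tau]$ forces $t_*/\tau\le1/2+o(1)$ by
Eq.~\eqref{eq:Gprofile}. The bound on $R$ is then Eq.~\eqref{eq:sharp}
with $s=1/4$. The bound on $\tau-t$ follows from
Eq.~\eqref{eq:stationarity}.
\end{proof}

For $\alpha\equiv1$ the function $\Gamma$ does not depend on $\tau$. By
Eq.~\eqref{eq:optimal}, $\delta_0$ is therefore the minimizer exactly on
an interval $\tau\le\tau_c$. Proposition~\ref{prop:location} gives
$c_1L\le\tau_c\le5L$.

If $\tau_c<\tau\le\kappa^{c_2/2}$, then Eq.~\eqref{eq:hessian} gives
$S\le R\le\kappa^{-c_2}<\theta/\tau$ on $[7\tau/8,\tau]$. The function $G$
is strictly convex there, and the solution is 1RSB. If
$\tau\ge\kappa^{c_2/2}$, all positive zeros of $G$ lie in the interior of
$\cW$. By Proposition~\ref{prop:band}, the solution is then either 1RSB or
of the form (iii) in Theorem~\ref{thm:large}. For large $\kappa$ a finite
number $K\ge2$ of hierarchies is thus excluded at every temperature.

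\section{Instability of the one-step solution and the continuous limit}
\label{sec:gardner}

It remains to show that the passage from 1RSB to the continuous solution
takes place exactly once, and to locate it. Let $\mathcal I$ be the set of
$\tau>0$ for which the support has at most two points. It is closed by
weak continuity of $\mu_\beta$, it is bounded by Theorem~\ref{thm:low},
and it contains $(0,\kappa^{c_2/2}]$.

Let $\tau_G>0$ be any boundary point of $\mathcal I$. The minimizer at
$\tau_G$ has mass $m$ at zero and mass $1-m$ at a point $t_1$. By
Proposition~\ref{prop:band}, $t_1$ is the only positive zero of $G$. The
bands of nearby solutions, on which $G=G''=0$, must therefore shrink to
$t_1$, and
\begin{equation}\label{eq:marginal}
S(t_1)=\theta/\tau_G .
\end{equation}
Since $G\ge0$, we have $G'''(t_1-)\le0\le G'''(t_1+)$. Both inequalities
are strict. Otherwise Eq.~\eqref{eq:crossing} would give $G''''<0$, and
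hence $G<0$, on one side of $t_1$.

We parametrize one-step measures by $b=\sqrt{t_1}$ and $\gamma=mb$. Let
$Z$ be a standard Gaussian vector and put
\[
F=b^{-1}\ln\sum_ae^{bZ_a},\qquad M_a=e^{b(Z_a-F)},\qquad
\cH=-\sum_aM_a\ln M_a\in[0,L],\qquad \cK=\ln\E_Ze^{\gamma F}.
\]
The law of $X_{t_1}/b$ is the Gaussian law reweighted by $e^{\gamma F}$.
We denote its averages by $\langle\cdot\rangle$. In this section
$R=\langle1-|M|^2\rangle$ and $S=\langle|\Pi|^2\rangle$ are taken at $t_1$
and regarded as functions of $\gamma$ and $b$. We have
$u(0,0)=\cK/m+(\tau-t_1)/2$ and
$\partial_mu(0,0)=\frac12\int_0^{t_1}\E|M|^2dt$. The conditions
$G(t_1)=G'(t_1)=0$ thus become
\begin{equation}\label{eq:1rsb}
\mathcal E\equiv\frac{\gamma\,\partial_\gamma\cK-\cK}{\gamma^2}+\frac R4
=\frac{1+1/\kappa}4,\qquad \tau=\frac{\theta b^2}{\theta-R}.
\end{equation}

\begin{lemma}\label{lem:transversal}
Near the solution at $\tau_G$, Eqs.~\eqref{eq:1rsb} define a single smooth
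branch. Along it both $\tau$ and $\tau S$ increase strictly with $b$.
\end{lemma}

\begin{proof}
All derivatives are evaluated at $\tau_G$. There $\gamma\asymp\sqrt L$,
$b\ge\kappa^c$ and $\ell=1$. Lemma~\ref{lem:wall} applies at $t_1$ by
Eq.~\eqref{eq:marginal}, and $\varepsilon L=o(1)$.

The quantities $R$ and $S$ equal $\kappa(\kappa-1)\langle f\rangle$, with
$f=M_1M_2$ and $f=M_1M_2(M_1+M_2-|M|^2)$, respectively. Let $f_0(y)$ be
the two-color counterpart of $f$. With $x=bZ$ we have
$x\cdot\nabla M_a=M_a(\ln M_a+\cH)$. Moreover $M_a=(1-h)M_a^0$ for
$a=1,2$, and $|\cH-\cH^0|\le Ch\ln(\kappa/h)$. Hence the pairs $(f,f_0)$
and $(x\cdot\nabla f,\,yf_0')$ satisfy Eq.~\eqref{eq:admissible} after
division by $CL$. The density $p(t_1,y)=p_0e^{-y^2/b^2}\cosh^my$ is
asymptotically flat, since $m=\gamma/b\to0$. As
$\int yf_0'\,dy=-\int f_0\,dy$, Lemma~\ref{lem:wall} gives
\[
R\asymp S\asymp b^{-2},\qquad
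\langle x\cdot\nabla f\rangle=-(1+o(1))\langle f\rangle .
\]
Because $b\,\partial_bF=-\cH/b$, differentiating the weight $e^{\gamma F}$
adds only a relative error $O(\gamma L/b)$ to $R$ and $S$. Thus
\begin{equation}\label{eq:bder}
b\,\partial_b\ln R=-1+o(1),\qquad b\,\partial_b\ln S=-1+o(1).
\end{equation}

The symmetric function $F$ has the same law under $\PP$ and $\PP_1$. By
Eq.~\eqref{eq:concentration} it is sub-Gaussian with variance parameter
one. Hence $\Var F\le1$, and
$|\Cov(F,g)|\le\langle g\rangle\sqrt{2\ln(1/\langle g\rangle)}$ for
$0\le g\le1$. This gives
\begin{equation}\label{eq:gder}
|\partial_\gamma\ln R|+|\partial_\gamma\ln S|\le C\sqrt{\ln b}.
\end{equation}
Gaussian integration by parts along the vector field $M=\nabla_ZF$, with
$Z\cdot M=F-\cH/b$ and $\operatorname{div}_ZM=b(1-|M|^2)$, yields
\[
1-R=\Var F-b^{-1}\Cov(F,\cH)-(b-\gamma)\,\partial_\gamma R .
\]
Therefore $\partial_\gamma^2\cK=\Var F=1+o(1)$. Using
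Eq.~\eqref{eq:1rsb} we find
\[
\gamma\,\partial_\gamma\mathcal E=\Var F-\tfrac12+o(1)=\tfrac12+o(1),
\qquad b\,\partial_b\mathcal E=O(L/b).
\]
The implicit function theorem provides a branch $\gamma(b)$ with
$b\gamma'=O(L^{3/2}/b)$. By Eqs.~\eqref{eq:bder} and \eqref{eq:gder}, along
this branch $d\ln\tau/d\ln b=2+o(1)$ and $d\ln(\tau S)/d\ln b=1+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
If $\tau\in\mathcal I$ is close to $\tau_G$, the minimizer lies on the
branch of Lemma~\ref{lem:transversal}. The stability condition
$\tau S\le\theta$ then forces $\tau\le\tau_G$.

Conversely, take the measure on the branch with $\tau$ slightly below
$\tau_G$. It has $G(t_1)=G'(t_1)=0$ and $G''(t_1)>0$. By continuity $G'''$
is negative to the left and positive to the right of $t_1$, in a
neighborhood of fixed size. Hence $G\ge0$ in that neighborhood. Continuity
also preserves $G''>0$ on $[0,\tau/8]$ and $G>0$ on the rest of the
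interval. By Eq.~\eqref{eq:optimal} this measure is the minimizer.

Every positive boundary point of $\mathcal I$ thus has a left neighborhood
in $\mathcal I$. The complement of $\mathcal I$ therefore has no bounded
component, and $\mathcal I=(0,\tau_G]$. Together with
Sec.~\ref{sec:location} this proves (i)--(iii). Marginality at $\beta_G$
and the shrinking of the band were shown with Eq.~\eqref{eq:marginal}.

We finally evaluate $\tau_G$. Since $F=\max_aZ_a+O(L/b)$, Gaussian tail
estimates give, for $\gamma=s\sqrt L$ with $s>0$,
\[
\cK/L\to k(s)=\max_{r\ge\sqrt2}\,(sr+1-r^2/2).
\]
The functions $\cK$ are convex in $\gamma$ and $k$ is continuously
differentiable, so the derivatives converge locally uniformly.
Equation~\eqref{eq:1rsb} becomes $(s^2/2-1)_+=s^2/4$. As
$\gamma\asymp\sqrt L$, we obtain $\gamma=(2+o(1))\sqrt L$ and
$\cK=(3+o(1))L$.

Equation~\eqref{eq:reduction} and Lemma~\ref{lem:ising} give
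$S\asymp\kappa^2\Xi p_0$, where
$p_0\asymp b^{-1}e^{-\gamma^2/4}=b^{-1}\kappa^{-1+o(1)}$. On the event that
defines $\Xi$ we have $w(t_1,X_{t_1})=-\ln(1-h)=o(1)$. Also
$mw(0,0)=\cK-\gamma^2/2+O(1)$. Hence $\omega=\kappa^{-1+o(1)}$ on this
event. The event requires that $\bar X_{t_1}/b$, a Gaussian of mean
$\gamma/2$ and variance $1/2$, exceed the maximum of $\kappa-2$ independent
standard Gaussians by $\rho/b=o(1)$. This maximum is close to $\sqrt{2L}$,
and its lower tail on the scale $\sqrt L$ is smaller than any power of
$1/\kappa$. The event therefore has probability
$\kappa^{-(\sqrt2-1)^2+o(1)}$. Altogether
\[
S=b^{-1}\kappa^{-(3-2\sqrt2)+o(1)} .
\]
Since $S\asymp b^{-2}$, we conclude that
$\sqrt{\tau_G}\sim b=\kappa^{3-2\sqrt2+o(1)}$. Recalling that
$\tau=2\beta^2/\kappa$ and $\tau_c\asymp L$ completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We determined the order parameter of the balanced Potts glass at all
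temperatures when the number of colors is sufficiently large. On cooling,
the paramagnet gives way to a 1RSB state, which remains exact until its
replicon eigenvalue vanishes. At that temperature the upper atom opens
into a band of overlaps, and the band persists at all lower positive
temperatures. For these models the question raised in Ref.~\cite{JK} has
an affirmative answer, and the sequence of phases predicted in
Ref.~\cite{GKS} is correct.

The continuous part is produced by the rare sites at which two colors are
almost tied. In the 1RSB state the density of such ties is
$\kappa^{-(3-2\sqrt2)+o(1)}$, which explains the position of the second
transition. The influence of all the other colors on a tied pair is
monotone. A shift of a single Gaussian coordinate then shows that it
amounts to a nearly constant factor.

This mechanism does not require many colors, and it gave continuous RSB at
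low temperatures for every $\kappa\ge3$. Large $\kappa$ was needed to
control the intermediate overlaps. We have not computed $\kappa_0$. For
$3\le\kappa<\kappa_0$ our results do not exclude further phases between
the one-step and the continuous solutions, and they do not describe the
order parameter below the overlap $q_0$ of Theorem~\ref{thm:low}.

\appendix
\section{Derivative bounds independent of the number of colors}
\label{app:smooth}

We prove Lemma~\ref{lem:smooth}. Rescale space by $r$ and time by $r^2$.
On the interval $[t,t+1]$ we then have $\alpha\le1$, $|M|\le1$ and
\[
\mathcal LM=0,\qquad
\mathcal L(M-M^0)=-\alpha\,[(M-M^0)\cdot\nabla]M^0,\qquad
\mathcal L=\partial_t+\tfrac12\Delta+\alpha M\cdot\nabla .
\]
For a tensor-valued $f$ and $n=11/10$, the heat semigroup satisfies
\begin{equation}\label{eq:gradient}
|\nabla\sP_sf|\le Cs^{-1/2}\big(\sP_s|f|^n\big)^{1/n}
\end{equation}
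in every dimension. Indeed, the left side is $s^{-1/2}$ times the supremum
of $\E_Z[f(x+\sqrt sZ)\cdot\mathsf AZ]$ over linear maps $\mathsf A$ with
$|\mathsf A|=1$. Each moment of $|\mathsf AZ|$ is bounded independently of
the dimension, so H\"older's inequality applies.

Differentiate $\mathcal LM=0$ a total of $k-1$ times, write Duhamel's
formula, and put the last derivative on the heat semigroup. The source is
bounded by $|\nabla^kM|$ plus products of lower derivatives.
Equation~\eqref{eq:gradient} and Gronwall's inequality with the kernel
$s^{-1/2}$ bound $\sup_x|\nabla^kM|$ on an interval slightly shorter than
the one on which the lower derivatives are bounded. By induction
$|\nabla^kM|\le C_k$ on $[t,t+1/2]$, and the same holds for $M^0$.

The functions $f=M_a$ and $f=M-M^0$ now solve linear equations whose
coefficients have bounded derivatives on $[t,t+1/2]$. Fix $x$ and repeat
the argument in the norms
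$\|f\|_s=(\sP_{s-t}|f(s,\cdot)|^n)^{1/n}(x)$. The heat semigroup is a
contraction between these norms, and by Eq.~\eqref{eq:gradient} its
gradient obeys the same bound as before. We obtain
\[
|\nabla^kf(t,x)|\le C_k\big(\sP_{1/2}|f(t+\tfrac12,\cdot)|^n\big)^{1/n}(x).
\]
By Eq.~\eqref{eq:removal}, $|M-M^0|\le2h$. Both $M_a$ and $h$ are
martingales along $X$ with values in $[0,1]$. Equation~\eqref{eq:holder}
therefore bounds the right side by $C_kM_a^{0.99/n}$ or $C_kh^{0.99/n}$,
and $0.99/n=9/10$.

\section{Quantitative inequality for two colors}
\label{app:ising}

We prove Lemma~\ref{lem:ising}. Identity~\eqref{eq:covariance} below and
its use with monotone functions are due to Lopatto \cite{Lopatto}. We
rederive the identity and extract a lower bound that is uniform in
$\alpha$.

The function $e^{-V}$ is the Gaussian density of variance $t/2$ multiplied
by the mean of $\exp[-\int_{[0,t]}U(s,\tilde W_s+ys/t)\,d\alpha]$ over a
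Brownian bridge $\tilde W$. The maximum of $v'(s,\cdot)$ lies at zero, and
it increases with $s$ because $\partial_sv'(s,0)=\frac12Qv'\ge0$.
Differentiating twice gives
$V''\le2/t+\alpha/\ell\le3/\ell^2$.

We now measure $y$ in units of $\ell$ and put $m=\alpha\ell\le1$. By
Lemma~\ref{lem:smooth} and Eq.~\eqref{eq:tails},
\begin{equation}\label{eq:normalized}
v'(0)=1,\qquad |\partial_y^jv|\le C_je^{-0.9|y|}\ \ (j\ge1),\qquad
0\le V''\le3,\qquad e^{-3y^2/2}\le p/p_0\le e^{|y|}.
\end{equation}
Since $S^0=\frac14\int v'^2p\,dy$, the first assertion of the lemma
follows. In this Appendix $\langle\cdot\rangle$ denotes the normalized
average with weight $v'^2p$ on $y>0$. Define
\begin{gather*}
k=mv',\qquad n=z-mv,\qquad N=V'+n,\qquad \Phi=2z^2-k,\\
\Omega=N^2-V''+z^2+k=N^2-N'+z^2+z',\qquad \Psi=z(N+z)-Q .
\end{gather*}
Then $n'=Q$, $0\le n\le z$, $k'=-2zk$ and $\Phi'=z(4Q+6k)$. From
$v''=-2zv'$ and $v'''=2(\Phi-Q)v'$ we get
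\[
\frac{A^0-2mB^0}{S^0}=\langle\Phi\rangle,\qquad
\frac{4J^0}{S^0}=\big\langle4(\Phi-Q)^2-48kz^2+6k^2\big\rangle .
\]

The logarithmic derivative of the weight is $-(N+3z)$. Hence
$\langle fN\rangle=\langle f'-3zf\rangle$ for odd $f$ of moderate growth.
The choice $f=z$ gives $\langle\Psi\rangle=-\langle\Phi\rangle$. The choice
$f=\Phi N$ gives
\[
\langle\Phi\Omega+2H\Psi\rangle
=\big\langle Nz(11k-4z^2)+\Phi(z^2+Q+k)+2H(z^2-Q)\big\rangle .
\]
With $f=z(11k-4z^2)$, the first term on the right may be replaced by
$11kQ-12z^2Q+11k^2-67kz^2+12z^4$. Collecting terms we obtain
\begin{equation}\label{eq:covariance}
4J^0/S^0=\langle\Phi\Omega\rangle+2\langle H\Psi\rangle .
\end{equation}

By Eq.~\eqref{eq:shape}, the functions $n^2$, $H$,
$\Psi=zN+(H+z^2-k)/2$, $\Phi-2n^2$ and $\Omega-n^2$ are nondecreasing on
$y>0$. For the last one we use $(z^2+k)'=2zQ\ge(n^2)'$. Nondecreasing
functions have nonnegative covariances. Equation~\eqref{eq:normalized}
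bounds $\langle z^2\rangle$, $\langle N^2\rangle$,
$|\langle\Omega\rangle|$ and $|\langle H\rangle|$ by an absolute constant.
If $|\langle\Phi\rangle|\le\eta_0$, it follows that
\[
4J^0/S^0\ge2\Var(n^2)-C\eta_0 .
\]

It remains to bound the variance from below. The function $v'$ falls from
$1$ to at most $1/2$ on $[0,2]$, so $\langle z^2\rangle\ge c$. For small
$\eta_0$,
\[
\langle n(N+3z)\rangle=\langle Q\rangle
=\langle\Phi\rangle+\langle z^2\rangle+\langle zN\rangle\ge c/2 .
\]
The Cauchy-Schwarz inequality gives $\langle n^2\rangle\ge c'$ with an
absolute $c'>0$. On the other hand $n\le z\le Cy$ near the origin, where
the normalized weight is bounded below. Thus $n^2\le c'/2$ with
probability bounded below, and $\Var(n^2)$ exceeds an absolute positive
constant. Choosing $\eta_0$ small completes the proof.

\end{document}
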